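# Distributionally robust reinsurance with expectile: change-loss contracts and a minimax theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Expectile; distributional robustness; change-loss; minimax theorem; shortfall risk measure

**Abstract**

We ask which reinsurance contract minimizes the worst-case expectile, at a level above 1/2, when all contracts are allowed. The expected value premium is computed under the same uncertain distribution as the risk. For every convex uncertainty set of non-negative losses with a known mean, we show that the minimax equality holds and that an explicit change-loss contract $k(x-d)_+$ is optimal. This contract can be the only optimal one. Restricting the insurer to stop-loss contracts or no reinsurance multiplies its risk margin by at most 4/3, and this constant is sharp. For bounded losses, we then determine all convex shortfall risk measures for which the minimax equality holds at every safety loading and on every such set. Their loss functions have derivative $A+\min\{Be^{\gamma y},L\}$ or are piecewise linear with at most one kink. The same class is obtained by requiring that a change-loss contract, or merely a convex contract, is always optimal.

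## 1. Introduction

Since Borch (1960) and Arrow (1963), the stop-loss contract has been the standard solution of reinsurance problems under the expected value premium principle. Cai and Weng (2016) showed that it remains optimal when risk is measured by an expectile and the loss distribution is known. Han *et al.* (2026) made the deductible explicit and extended the analysis to heterogeneous beliefs. Change-loss contracts, which cede a fixed share of the loss above a deductible, are usually associated with nonlinear premiums; see Kaluszka (2001).

When the distribution is only partially known, many studies take the stop-loss form as given and optimize the deductible. Examples are Hu *et al.* (2015), Liu and Mao (2022) and Cai *et al.* (2024). In expected utility models, ambiguity is known to change the form of the optimal contract; see Gollier (2014) and Birghila *et al.* (2023). Worst-case expectiles of a given position were studied in Hu *et al.* (2024) and Yadav and Mehra (2026).

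The closest work to ours is Xie *et al.* (2023). They considered stop-loss contracts under an expectile when the mean and variance are known, reduced the inner maximization to three-point distributions, and solved the resulting problem numerically. Their Remark 1 explains why the classical minimax theorem does not apply directly. Their Remark 3 observes that change-loss contracts make the inner problem considerably harder.

In this paper, we ask whether the failure of the minimax hypotheses reflects an actual gap, and which contract the insurer should buy if it is free to choose. The minimax gap is the amount by which the insurer's guarantee would improve if it learned the distribution before signing; see Aigner *et al.* (2026). We obtain three answers.

First, there is no gap on any convex set of distributions with a known mean, and an explicit change-loss contract is optimal among all contracts (Theorem 1). The contract depends on the set only through its worst-case stop-loss transform. Thus, the extension that complicates the inner problem is the one that solves the full problem.

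Second, the coinsurance is needed. If the loading is low enough for reinsurance to be of use, every change-loss contract with a positive deductible and a share in $(0,1)$ is the only optimal contract for some such set (Theorem 2). We also find the exact worst-case cost of using only stop-loss contracts or no reinsurance (Theorem 3).

Third, this behavior is exceptional. For bounded losses, we characterize the convex shortfall risk measures that have it at every loading, both with and without a known mean (Theorem 4). With a known mean, they form a finite-dimensional family that joins the expectiles to the entropic risk measures. Without a known mean, the expectiles of level above 1/2 drop out. To our knowledge, these results have not appeared before.

Section 2 sets up the problem. Section 3 states the main results, and Section 4 proves them. Section 5 gives numerical examples, and Section 6 concludes.

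## 2. Expectile and problem formulation

### 2.1. Expectile and shortfall risk measures

Fix $\alpha\in(1/2,1)$ and put $\beta=(2\alpha-1)/(1-\alpha)>0$ and $b=1+\beta$.

**Definition 1.** The $\alpha$-expectile $e_\alpha(Y)$ of an integrable loss $Y$ is the unique solution $t$ of $\mathbb E[Y]+\beta\mathbb E[(Y-t)_+]=t$.

The expectile was introduced in Newey and Powell (1987), and it is a coherent risk measure for these levels (Bellini *et al.* 2014). By monotonicity in $t$,
$$e_\alpha(Y)\le t\iff \mathbb E[Y]+\beta\,\mathbb E[(Y-t)_+]\le t. \tag{2.1}$$

**Definition 2.** A *loss function* is a convex non-decreasing $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$ and $\inf\ell<0$. The *shortfall risk measure* $\rho_\ell(Y)$ of a bounded loss $Y$ is the unique solution $t$ of $\mathbb E[\ell(Y-t)]=0$.

A loss function is negative on $(-\infty,0)$ and positive on $(0,\infty)$, and $\rho_\ell(Y)\le t$ if and only if $\mathbb E[\ell(Y-t)]\le0$. The choice $\ell(y)=y+\beta y_+$ gives $e_\alpha$, and $\ell(y)=e^{\gamma y}-1$ gives the entropic risk measure. Shortfall risk measures are due to Föllmer and Schied (2002). Under regularity conditions, they are the elicitable convex risk measures; see Weber (2006), Bellini and Bignozzi (2015) and Delbaen *et al.* (2016).

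### 2.2. Distributionally robust reinsurance

Let $\mathcal M(\mu)$ be the set of distributions on $[0,\infty)$ with mean $\mu\in(0,\infty)$. Let $\mathcal I$ be the set of all Borel functions $I$ with $0\le I(x)\le x$. A *change-loss* contract is
$$I_{k,d}(x)=k(x-d)_+,\qquad k\in[0,1],\ d\ge0.$$
The stop-loss contracts are $I_{1,m}$ with $m\in[0,\infty]$, where $m=\infty$ means no reinsurance.

Given a safety loading $\theta>0$, write $c=1+\theta$. For a risk measure $\rho$, the insurer's objective is
$$J(I,F)=\rho^F\big(X-I(X)+c\,\mathbb E^F[I(X)]\big),$$
where the superscript indicates that $X$ has distribution $F$. As in Xie *et al.* (2023), the risk and the premium are computed under the same $F$. For a non-empty uncertainty set $\mathcal S$, define
$$\overline v(\mathcal S)=\inf_{I\in\mathcal I}\sup_{F\in\mathcal S}J(I,F),\qquad \underline v(\mathcal S)=\sup_{F\in\mathcal S}\inf_{I\in\mathcal I}J(I,F).$$
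Always $\underline v\le\overline v$. A contract is *optimal* if it attains $\overline v$. We call $\mathcal S$ *convex* if it contains all mixtures $F_\lambda=(1-\lambda)F_0+\lambda F_1$ of its members. Moment sets, Wasserstein balls and $\phi$-divergence balls are convex, and so are their intersections with $\mathcal M(\mu)$.

Let $\rho=e_\alpha$. Since $e_\alpha(Y)\le b\,\mathbb E[Y]$ for $Y\ge0$, subadditivity gives $e_\alpha(X)\le e_\alpha(X-I(X))+b\,\mathbb E[I(X)]$. Hence, if $\theta\ge\beta$, buying no reinsurance is optimal under every $F$, and there is no gap. In Theorems 1–3 we therefore assume $0<\theta<\beta$, and we put
$$p^*=\frac{\beta-\theta}{\beta(1+\theta)}\in(0,1).$$

## 3. Main results

### 3.1. The optimal contract

For $\mathcal S\subseteq\mathcal M(\mu)$ and $t\ge0$, let
$$\pi_F(t)=\mathbb E^F[(X-t)_+],\qquad \pi(t)=\sup_{F\in\mathcal S}\pi_F(t),\qquad h(t)=t+\frac cb\big(\mu+\beta\pi(t)-t\big)_+.$$
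The function $\pi$ is convex, non-increasing and 1-Lipschitz. Let $\bar e$ be the unique solution of $\mu+\beta\pi(t)=t$. It is the worst-case expectile of $X$; compare Yadav and Mehra (2026, Theorem 1).

**Theorem 1.** *Let $\rho=e_\alpha$ and $0<\theta<\beta$, and let $\mathcal S\subseteq\mathcal M(\mu)$ be non-empty and convex. Define*
$$d^*=\min\big\{\bar e,\ \inf\{t\ge0:-\pi'_+(t)\le p^*\}\big\},\qquad k^*=\frac{\mu+\beta\pi(d^*)-d^*}{b\,\pi(d^*)},$$
*with $k^*=0$ if $\pi(d^*)=0$. Then $k^*\in[0,1]$, the contract $I_{k^*,d^*}$ is optimal in $\mathcal I$, and*
$$\overline v(\mathcal S)=\underline v(\mathcal S)=\min_{t\ge0}h(t)=d^*+c\,k^*\pi(d^*).$$

No compactness is assumed, and a worst-case distribution need not exist.

**Remark 1.** For a single distribution, the threshold $d^*$ and the optimal value are implicit in Han *et al.* (2026, Theorem 2.1). They cede the expected amount $k^*\pi(d^*)$ through a stop-loss contract with a higher deductible. When $F$ is known, it does not matter how this amount is spread over the losses above $d^*$. Under uncertainty it does. With proportional spreading, the expected indemnity is determined by $\pi_F(d^*)$, whatever the shape of the tail.

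### 3.2. The cost of stop-loss contracts

The next result shows that the proportional share cannot be dispensed with.

**Theorem 2.** *Let $\rho=e_\alpha$ and $0<\theta<\beta$. Given $k\in(0,1)$ and $d>0$, choose $P>0$ such that $N:=b(1-k)P<(1-p^*)d$, and put $\mu=d+P-N$. Then $I_{k,d}$ is the only optimal contract in $\mathcal I$ for the convex set*
$$\mathcal S=\{F\in\mathcal M(\mu):\pi_F(d)\le P\}. \tag{3.1}$$

Taking $k=\beta/b$ and $P=\delta/2$ gives $d=\mu$, and (3.1) becomes a mean absolute deviation set.

**Corollary 1.** *Let $\rho=e_\alpha$, $0<\theta<\beta$ and $0<\delta<2(1-p^*)\mu$. For $\mathcal S=\{F\in\mathcal M(\mu):\mathbb E^F|X-\mu|\le\delta\}$, the only optimal contract is*
$$I(x)=\frac{2\alpha-1}{\alpha}(x-\mu)_+ .$$

Let $v_{\rm SL}(\mathcal S)=\inf_{m\in[0,\infty]}\sup_{F\in\mathcal S}J(I_{1,m},F)$ be the best guarantee available from stop-loss contracts. We compare *risk margins*, that is, guarantees in excess of $\mu$.

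**Theorem 3.** *Under the assumptions of Theorem 1,*
$$v_{\rm SL}(\mathcal S)-\mu\ \le\ \frac{\beta^2}{\beta^2-\beta\theta+\theta^2}\,\big(\overline v(\mathcal S)-\mu\big)\ \le\ \frac43\big(\overline v(\mathcal S)-\mu\big).$$
*For every $\alpha$ and every $\theta\in(0,\beta)$, the first constant is the smallest one valid for all $\mu$ and $\mathcal S$. It equals $4/3$ at $\theta=\beta/2$.*

### 3.3. The shortfall risk measures without a minimax gap

Let $\mathcal L$ be the class of loss functions whose derivative has almost everywhere one of the following forms, with $A\ge0$:
$$\ell'(y)=A+\min\{Be^{\gamma y},L\},\qquad B,\gamma\in(0,\infty),\ L\in(0,\infty], \tag{3.2}$$
$$\ell'(y)=A+L\,\mathbf 1_{\{y>y_0\}},\qquad L\in[0,\infty),\ y_0\in\mathbb R. \tag{3.3}$$
Let $\mathcal L_0\subset\mathcal L$ consist of the linear loss functions and those of the form (3.2) or (3.3) with $A=0$.

The form (3.3) is the limit of (3.2) as $\gamma\to\infty$ with the position of the cap fixed. The case $L=\infty$ of (3.2) corresponds to the linear-plus-exponential utilities that Bell (1988) obtained from a different property.

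**Theorem 4.** *Let $\ell$ be a loss function and $\rho=\rho_\ell$. Call $\mathcal S$ admissible if it is a non-empty convex set of distributions on some interval $[0,M]$, all with the same mean. The following are equivalent.*

*(i) $\overline v(\mathcal S)=\underline v(\mathcal S)$ for every $\theta>0$ and every admissible $\mathcal S$.*

*(ii) Some change-loss contract is optimal for every $\theta>0$ and every admissible $\mathcal S$.*

*(iii) Some convex function $I\in\mathcal I$ is optimal for every $\theta>0$ and every admissible $\mathcal S$.*

*(iv) $\ell\in\mathcal L$.*

*If the requirement of a common mean is removed from admissibility, the equivalence holds with $\mathcal L_0$ in place of $\mathcal L$.*

In (ii) and (iii), the contract may depend on $\theta$ and $\mathcal S$. The loss function of $e_\alpha$ lies in $\mathcal L\setminus\mathcal L_0$, so the known mean in Theorem 1 cannot be dropped. The function $y+y_+^2$ and all piecewise linear loss functions with two or more kinks lie outside $\mathcal L$.

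**Remark 2.** Every contract used below to attain a bound is non-decreasing and 1-Lipschitz, and every lower bound holds on all of $\mathcal I$. Hence the theorems remain true if $\mathcal I$ is replaced by the usual incentive-compatible class.

## 4. Proofs of the main results in Section 3

We begin with the one-dimensional connectedness argument that underlies elementary proofs of the minimax theorem of Sion (1958); see Komiya (1988).

**Lemma 1.** *Let $\mathcal S$ be convex, and let $D_F\subset\mathbb R$ be a non-empty compact interval for each $F\in\mathcal S$. Suppose that for all $F_0,F_1\in\mathcal S$,*

*(a) $D_{F_\lambda}\subseteq D_{F_0}\cup D_{F_1}$ for all $\lambda\in[0,1]$;*

*(b) the set $\{(\lambda,t):t\in D_{F_\lambda}\}$ is closed.*

*Then the intervals $D_F$ have a common point.*

*Proof.* Suppose that $D_{F_0}$ and $D_{F_1}$ are disjoint. By (a), each interval $D_{F_\lambda}$ lies in exactly one of them. By (b), the sets $\{\lambda:D_{F_\lambda}\cap D_{F_i}\neq\emptyset\}$, $i=0,1$, are closed. They are non-empty and partition $[0,1]$, which is impossible. Thus, any two of the intervals meet, and the supremum of their left endpoints belongs to all of them. □

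### 4.1. Proofs of Theorems 1–3

In this subsection $\rho=e_\alpha$. For $F\in\mathcal M(\mu)$, put $h_F(t)=t+\frac cb(\mu+\beta\pi_F(t)-t)_+$. This function is convex, and $h=\sup_{F\in\mathcal S}h_F$. Where the positive part is active,
$$h_F(t)=\frac{c\mu}{b}+\frac{c\beta}{b}\big(p^*t+\pi_F(t)\big), \tag{4.1}$$
and the same identity holds for $h$ and $\pi$.

**Lemma 2.** *Let $F\in\mathcal M(\mu)$, $d\ge0$, $k\in[0,1]$ and $P\ge\pi_F(d)$. Then*
$$J(I_{k,d},F)\le\max\big\{d+ckP,\ \mu+(\theta k+\beta(1-k))P\big\}.$$
*The two terms in the maximum are equal if $bkP=\mu+\beta P-d$.*

*Proof.* Denote the maximum by $v$, and let $T=X-k(X-d)_++ck\pi_F(d)$. Since $T\le d+ckP+(1-k)(X-d)_+$, we have $(T-v)_+\le(1-k)(X-d)_+$. Therefore,
$$\mathbb E[T]+\beta\,\mathbb E[(T-v)_+]\le\mu+\theta kP+\beta(1-k)P\le v,$$
and (2.1) applies. The second term minus the first equals $\mu+\beta P-d-bkP$. □

**Lemma 3.** *Let $F\in\mathcal M(\mu)$ and $I\in\mathcal I$, and put $t=e_\alpha^F(X-I(X))$ and $s=\mathbb E^F[I(X)]$. Then $J(I,F)=t+cs\ge h_F(t)$. If equality holds and $s>0$, then $I(X)=0$ almost surely on $\{X\le t\}$.*

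*Proof.* Pointwise,
$$(X-I(X)-t)_+\ge(X-t)_+-I(X). \tag{4.2}$$
By Definition 1,
$$t=\mu-s+\beta\,\mathbb E[(X-I(X)-t)_+]\ge\mu+\beta\pi_F(t)-bs.$$
Together with $s\ge0$, this gives $bs\ge(\mu+\beta\pi_F(t)-t)_+$, which is the asserted inequality. If equality holds and $s>0$, then (4.2) is an equality almost surely. On $\{X\le t\}$ it reads $0=-I(X)$. □

**Proof of Theorem 1.** We have $h(t)=t$ for $t\ge\bar e$, and $h$ has the form (4.1) on $[0,\bar e]$. Hence $d^*$ minimizes $h$.

Put $P=\pi(d^*)$. Since $d^*\le\bar e$ and $P\ge\mu-d^*$,
$$0\le\mu+\beta P-d^*\le bP.$$
Thus, $k^*\in[0,1]$ and $bk^*P=\mu+\beta P-d^*$, also when $P=0$. Lemma 2 yields
$$\sup_{F\in\mathcal S}J(I_{k^*,d^*},F)\le d^*+ck^*P=h(d^*)=\mu+(\theta k^*+\beta(1-k^*))P. \tag{4.3}$$

It remains to show that $h(d^*)\le v:=\underline v(\mathcal S)$. Let $D_F=\{t\ge0:h_F(t)\le v\}$. Since $h_F$ is continuous and convex with $h_F(t)\ge t$, this is a compact interval. It is non-empty because $\min h_F\le\inf_IJ(I,F)\le v$ by Lemma 3.

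For a mixture we have $\pi_{F_\lambda}(t)\ge\min\{\pi_{F_0}(t),\pi_{F_1}(t)\}$, and the mean does not change. Hence $h_{F_\lambda}(t)\ge\min\{h_{F_0}(t),h_{F_1}(t)\}$, which gives condition (a) of Lemma 1. Condition (b) holds by joint continuity in $(\lambda,t)$. We obtain a $t$ with $h(t)\le v$. By (4.3),
$$h(d^*)\le\underline v\le\overline v\le\sup_{F\in\mathcal S}J(I_{k^*,d^*},F)\le h(d^*).\qquad\square$$

**Proof of Theorem 2.** Here $\mu+\beta P-d=bkP>0$. By Lemma 2, $I_{k,d}$ guarantees $v:=d+ckP$.

Call $F\in\mathcal M(\mu)$ *tight* if $\pi_F(d)=P$ and $\mathbb P^F(X>d)<p^*<\mathbb P^F(X\ge d)$. For a tight $F$, formula (4.1) holds near $d$, with a negative left derivative and a positive right derivative at $d$. So $d$ is the only minimizer of $h_F$, and $h_F(d)=v$.

For $y>d+P/p^*$, let $F_y$ put mass $N/d$ at $0$, mass $P/(y-d)$ at $y$, and the remaining positive mass at $d$. This distribution is tight. By Lemma 3, $\overline v=v$, and $I_{k,d}$ is optimal.

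Now let $I$ be optimal and $F$ tight. In the notation of Lemma 3, $v\ge J(I,F)\ge h_F(t)\ge v$. It follows that $t=d$ and
$$\mathbb E^F[I(X)]=kP,\qquad I(X)=0\ \text{ a.s. on }\{X\le d\}. \tag{4.4}$$
Applied to $F_y$, this gives $I(0)=I(d)=0$ and $I(y)=k(y-d)$ for all $y>d+P/p^*$.

Fix such a $y$, and let $x\in(0,y)$ with $x\ne d$. Modify $F_y$ by putting a small mass $\varepsilon>0$ at $x$, as follows.

- If $x<d$, remove mass $\varepsilon(d-x)/d$ from $0$ and the rest from $d$.
- If $x>d$, remove mass $\varepsilon(x-d)/(y-d)$ from $y$ and the rest from $d$.

For small $\varepsilon$ the new distribution is tight. Then (4.4) gives $I(x)=0$ in the first case. In the second case it gives $\varepsilon I(x)+k(P-\varepsilon(x-d))=kP$. Hence $I=I_{k,d}$. □

**Proof of Theorem 3.** Write $d=d^*$, $k=k^*$, $P=\pi(d)$, $n=1-k$ and $\xi=\theta/\beta$. By (4.3) and Theorem 1,
$$\overline v-\mu=\beta P\big(\xi+(1-\xi)n\big).$$
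We test two stop-loss contracts. For $m=\infty$, Lemma 2 with share $0$ gives $J\le\mu+\beta P$.

For $m=d$, let $N_F=\mathbb E^F[(d-X)_+]=\pi_F(d)+d-\mu\le bnP$. The number $t=d-N_F/b$ satisfies
$$\mathbb E^F[X\wedge d]+\beta\,\mathbb E^F[(X\wedge d-t)_+]\le d-N_F+\beta N_F/b=t.$$
By (2.1),
$$J(I_{1,d},F)\le t+c\pi_F(d)=\mu+\theta\pi_F(d)+\beta N_F/b\le\mu+\beta P(\xi+n).$$
Thus, $v_{\rm SL}-\mu\le\beta P\min\{1,\xi+n\}$.

The ratio $\min\{1,\xi+n\}/(\xi+(1-\xi)n)$ increases for $n\le1-\xi$ and decreases afterwards. Its maximum is $1/(1-\xi+\xi^2)\le4/3$. This proves both inequalities.

For sharpness, consider a set (3.1) and the distributions $F_y$ of the previous proof. Put $\varepsilon=N/d$, and let $W$ equal $0$ with probability $\varepsilon$ and $d$ otherwise. Then
$$e_\alpha(W\wedge m)=g\,(m\wedge d),\qquad g=\frac{b(1-\varepsilon)}{b-\beta\varepsilon},$$
and $g<c(1-\varepsilon)$ because $1-\varepsilon>p^*$. Under $F_y$, the loss $X$ is stochastically larger than $W$. For finite $m$, letting $y\to\infty$ therefore gives
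$$\sup_{F\in\mathcal S}J(I_{1,m},F)\ge g\,(m\wedge d)+c(1-\varepsilon)(d-m\wedge d)+cP\ge gd+cP.$$
For $m=\infty$, the expectile $t=e_\alpha^{F_y}(X)$ satisfies $t\le b\mu$ and $t\ge\mu+\beta P(y-t)/(y-d)$. So its supremum over $y$ is at least $\mu+\beta P$. Since $gd=d-N/(b-\beta\varepsilon)$ and $d=\mu-P+N$, we conclude that
$$v_{\rm SL}-\mu\ge\min\Big\{\beta P,\ \theta P+N-\frac{N}{b-\beta N/d}\Big\}. \tag{4.5}$$
Take $P=1$ and $k=\xi$, and let $d\to\infty$. The right side of (4.5) tends to $\beta$, while $\overline v-\mu=\beta(1-\xi+\xi^2)$ for all large $d$. □

### 4.2. Proof of Theorem 4: sufficiency

Let $\mathcal S$ be a non-empty convex set of distributions on $[0,M]$. Assume either that $\ell\in\mathcal L$ and all members have mean $\mu$, or that $\ell\in\mathcal L_0$. We prove that
$$\min_{k\in[0,1],\,d\in[0,M]}\ \sup_{F\in\mathcal S}J(I_{k,d},F)=\underline v(\mathcal S). \tag{4.6}$$
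This implies (i), (ii) and (iii). The minimum exists because $|J(I,F)-J(\tilde I,F)|\le(1+c)\sup_{[0,M]}|I-\tilde I|$. If $\ell$ is linear, then $I=0$ is optimal under every $F$ and (4.6) is clear. In the other cases, $\mu$ enters the argument only through $A\mu$, so no common mean is needed when $A=0$.

**The form (3.2) with $L<\infty$.** Dividing $\ell$ by $L$, we may assume $L=1$. Let $a=B/\gamma$, and define $y_0$ by $Be^{\gamma y_0}=1$. Comparing derivatives shows that, for some constant $K_0$,
$$\ell(y)=Ay-K_0+\min_{z\ge0}\big\{ae^{\gamma(y-z)}+z\big\}, \tag{4.7}$$
with the minimum attained at $z=(y-y_0)_+$.

Fix $v>\underline v(\mathcal S)$, and put $K=K_0+A(v-\mu)$. For $d\in\mathbb R$ and $k\in[0,1]$, let $\pi_F(d)=\mathbb E^F[(X-d)_+]$, $W_F(d)=a\,\mathbb E^F[e^{\gamma(X\wedge d)}]$ and
$$G(k,d,F)=W_F(d)\,e^{\gamma(ck\pi_F(d)-v)}+(1-k+A\theta k)\,\pi_F(d)-K.$$
We use Arrow's inequality in the following form. If $H\ge0$ is bounded and $\mathbb E[H]=\pi_F(d)$, then
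$$a\,\mathbb E^F[e^{\gamma(X-H)}]\ge W_F(d). \tag{4.8}$$
It follows by taking expectations in
$$e^{\gamma(X-H)}-e^{\gamma(X\wedge d)}\ge\gamma e^{\gamma(X\wedge d)}\big((X-d)_+-H\big)\ge\gamma e^{\gamma d}\big((X-d)_+-H\big).$$

*Step 1: if $G(k,d,F)\le0$, then $J(I_{k,d_+},F)\le v$.* Let $T=X-k(X-d)_++ck\pi_F(d)$. If $d\ge0$, this is the total retained risk under $I_{k,d_+}$. If $d<0$, it exceeds that risk by $\theta k|d|$. Choosing $z=(1-k)(X-d)_+$ in (4.7) gives $\mathbb E^F[\ell(T-v)]\le G(k,d,F)\le0$.

*Step 2: put $M'=M+(M+cM-v-y_0)_+$. For each $F\in\mathcal S$ there are $d\in[-M',M]$ and $k\in[0,1]$ with $G(k,d,F)\le0$.* Choose $I$ with $J(I,F)\le v$. Put
$$s=\mathbb E^F[I(X)],\qquad T=X-I(X)+cs,\qquad H=I(X)+(T-v-y_0)_+.$$
Then $0\le H\le M'$ and $s\le\mathbb E[H]$. By (4.7),
$$0\ge\mathbb E^F[\ell(T-v)]=a\,\mathbb E^F[e^{\gamma(X-H)}]\,e^{\gamma(cs-v)}+\mathbb E[H]-s+A\theta s-K.$$
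Choose $d\in[-M',M]$ with $\pi_F(d)=\mathbb E[H]$, and choose $k$ with $k\pi_F(d)=s$. By (4.8), the right side is at least $G(k,d,F)$.

*Step 3: for fixed $(k,d)$, the set $\{F\in\mathcal S:G(k,d,F)>0\}$ is convex.* Since $W_F(d)>0$, the inequality $G>0$ is equivalent to $W_F(d)>\Omega(\pi_F(d))$, where
$$\Omega(u)=e^{\gamma(v-cku)}\big(K-(1-k+A\theta k)u\big)_+.$$
This function is a product of two non-negative, non-increasing convex functions, so it is convex. The pair $(\pi_F(d),W_F(d))$ is affine in $F$, and the claim follows.

*Step 4: the set $D_F=\{d\in[-M',M]:\min_kG(k,d,F)\le0\}$ is a non-empty compact interval.* It is non-empty by Step 2 and closed by continuity. Suppose that $G(k_i,d_i,F)\le0$ for $i=0,1$, and let $d_0<d<d_1$. Choose $\kappa\in[0,1]$, and then $k\in[0,1]$, such that
$$\pi_F(d)=(1-\kappa)\pi_F(d_0)+\kappa\pi_F(d_1),\qquad k\pi_F(d)=(1-\kappa)k_0\pi_F(d_0)+\kappa k_1\pi_F(d_1).$$
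Apply (4.8) to $H=(1-\kappa)(X-d_0)_++\kappa(X-d_1)_+$. With Hölder's inequality, this gives $W_F(d)\le W_F(d_0)^{1-\kappa}W_F(d_1)^{\kappa}$. The weighted arithmetic-geometric mean inequality now yields
$$G(k,d,F)\le(1-\kappa)G(k_0,d_0,F)+\kappa G(k_1,d_1,F)\le0.$$

*Step 5: one contract serves all $F$.* The intervals $D_F$ satisfy condition (a) of Lemma 1 by Step 3. They satisfy (b) because $\min_kG(k,d,F_\lambda)$ is continuous in $(\lambda,d)$. Fix a common point $d$.

The sets $\{k\in[0,1]:G(k,d,F)\le0\}$ are then non-empty. They are compact intervals because $G$ is convex in $k$, and they satisfy (a) and (b) for the same reasons. A second application of Lemma 1 gives one $k$ with $G(k,d,F)\le0$ for all $F\in\mathcal S$. By Step 1, $I_{k,d_+}$ guarantees $v$. Letting $v\downarrow\underline v(\mathcal S)$ proves (4.6).

**The remaining cases.** For $Y$ with values in $[0,M]$, the number $\rho_\ell(Y)$ depends only on the restriction of $\ell$ to $[-M,M]$. Hence $L=\infty$ in (3.2) may be replaced by $L=Be^{\gamma M}$.

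For (3.3) with $L>0$, define $\ell_n$ by $\ell_n(0)=0$ and $\ell_n'(y)=A+L\min\{e^{n(y-y_0)},1\}$. This has the form (3.2) with the same $A$, and $\sup|\ell_n-\ell|\le L/n$.

Let $Y$ take values in $[0,M]$, and put $f(u)=\mathbb E[\ell(Y-\rho_\ell(Y)-u)]$. The function $f$ is convex, with $f(0)=0$ and $f(M+1)\le\ell(-1)<0$. For $0<\delta\le1$, it follows that
$$f(\delta)\le-\frac{\delta|\ell(-1)|}{M+1},\qquad f(-\delta)\ge\frac{\delta|\ell(-1)|}{M+1}.$$
Thus, $|\rho_{\ell_n}(Y)-\rho_\ell(Y)|\le\delta$ for all large $n$, uniformly in $Y$. Both sides of (4.6) therefore pass to the limit. □

### 4.3. Proof of Theorem 4: necessity

Let $\bar w=\sup_y\ell'_+(y)\in(0,\infty]$ and
$$\Gamma=\{(y,w):w\in\partial\ell(y),\ w<\bar w\}.$$
The classes $\mathcal L$ and $\mathcal L_0$ arise from the following lemma.

**Lemma 4.** *If $\ell\notin\mathcal L$, then the vectors $(1,y,\ell(y),w)$, $(y,w)\in\Gamma$, span $\mathbb R^4$. If $\ell\notin\mathcal L_0$, then the vectors $(1,\ell(y),w)$ span $\mathbb R^3$.*

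*Proof.* In both cases $\ell$ is not linear. Put $y_0=\sup\{y:\ell'_+(y)<\bar w\}\in(-\infty,\infty]$. Then $\Gamma$ contains every pair $(y,w)$ with $y<y_0$ and $w\in\partial\ell(y)$. If $y_0<\infty$, then $\ell$ is affine with slope $\bar w$ on $[y_0,\infty)$.

Suppose that a non-trivial relation $a_0+a_1y+a_2\ell(y)+a_3w=0$ holds on $\Gamma$. We show that $\ell\in\mathcal L$, and that $\ell\in\mathcal L_0$ if $a_1=0$.

If $a_3=0$, then $a_2\ne0$ and $\ell$ is affine on $(-\infty,y_0)$. So $\ell$ has the form (3.3) with $A=-a_1/a_2$.

If $a_3\ne0$, then $\Gamma$ contains no vertical segment. Hence $\ell$ is differentiable on $(-\infty,y_0)$, and $\ell'(y)\to\bar w$ as $y\uparrow y_0$. Differentiating the relation gives
$$\ell''=\gamma\ell'-a_1/a_3\quad\text{on }(-\infty,y_0),\qquad\gamma=-a_2/a_3.$$
On this interval $\ell'$ is non-negative, non-decreasing and non-constant. In particular, it is bounded near $-\infty$. This forces $\gamma>0$ and $\ell'(y)=A+Be^{\gamma y}$, with $B>0$ and $A=a_1/(a_3\gamma)\ge0$. So $\ell$ has the form (3.2) with $L=Be^{\gamma y_0}$. □

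Assume that $\ell\notin\mathcal L$. We construct a loading at which both (i) and (iii) fail, and hence also (ii).

**A family of distributions.** Choose $(y_j,w_j)\in\Gamma$, $j=1,\dots,n$, with three properties:

- the vectors $(1,y_j,\ell(y_j),w_j)$ span $\mathbb R^4$;
- some $y_j$ is negative;
- $w_1$ is a subgradient of $\ell$ only at $y_1$.

The last property can be arranged because all but countably many $w\in(\inf\ell'_+,\bar w)$ are subgradients at exactly one point.

Write $\omega(d)=\ell'_+(d)$. Choose $d_0>\max\{0,y_1,\dots,y_n\}$ with $\omega(d_0)>\max_jw_j$. Since $\ell(d_0)>0$ and some $\ell(y_j)$ is negative, there are positive probabilities $q_1^0,\dots,q_n^0,p_0$, summing to one, with $\sum_jq_j^0\ell(y_j)+p_0\ell(d_0)=0$. Define the loading and a number $\bar y$ by
$$c=1+\theta=\frac{\omega(d_0)}{\sum_jq_j^0w_j+p_0\,\omega(d_0)}>1,\qquad \bar y=\sum_jq_j^0y_j+p_0d_0.$$
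The function $\omega$ is right-continuous. By the spanning property, there is therefore an $\eta>0$ such that for all $d\in[d_0,d_0+\eta]$ and $p\in[p_0,p_0+\eta]$ one can find positive $q_1,\dots,q_n$ with
$$\sum_jq_j\big(1,y_j,\ell(y_j),w_j\big)+p\big(1,d,\ell(d),\omega(d)\big)=\big(1,\bar y,0,\omega(d)/c\big). \tag{4.9}$$
Let $C=-\min_jy_j$. For $r>0$, let $F(d,p,r)$ put mass $q_j$ at $C+y_j$ and mass $p$ at $\bar x=C+d+r/p$. Its mean $C+\bar y+r$ does not depend on $(d,p)$.

**Claim.** *For $F=F(d,p,r)$ we have $\min_IJ(I,F)=C+cr$, and every minimizer satisfies $I(\bar x)=r/p$.*

The stop-loss contract with deductible $C+d$ has expected indemnity $r$. By (4.9), its retained loss has risk $C$. So it achieves $C+cr$.

For any $I\in\mathcal I$, write $I_j=I(C+y_j)$, $s=\mathbb E^F[I(X)]$, $\omega=\omega(d)$ and $\rho_\ell^F(X-I(X))=C+\tau$. The subgradient inequalities at the points $y_j$ and $d$, together with (4.9), give
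$$\begin{aligned}0&=\sum_jq_j\ell(y_j-I_j-\tau)+p\,\ell\big(d+r/p-I(\bar x)-\tau\big)\\&\ge\sum_jq_j(\omega-w_j)I_j+\omega(r-s)-\frac{\omega\tau}{c}.\end{aligned}$$
Since $\omega>w_j$, we obtain $J(I,F)=C+\tau+cs\ge C+cr$.

Equality requires $I_j=0$ for all $j$, and equality in each subgradient inequality. For $j=1$, the latter means $w_1\in\partial\ell(y_1-\tau)$, so $\tau=0$. Then $s=r$ and $I(\bar x)=r/p$. This proves the claim.

**Failure of (i).** Put $d_1=d_0+\eta$, $p_1=p_0+\eta$ and $r=p_0p_1$, so that $d_0+r/p_0=d_1+r/p_1$. The distributions $F_i=F(d_i,p_i,r)$ have the same mean and the same largest atom $\bar x$. Let $\mathcal S$ be the set of their mixtures.

For $\lambda\in[0,1]$, define $p_\lambda$ and $d_\lambda$ by
$$p_\lambda=(1-\lambda)p_0+\lambda p_1,\qquad p_\lambda d_\lambda=(1-\lambda)p_0d_0+\lambda p_1d_1.$$
Under $F_\lambda$, the stop-loss contract with deductible $C+d_\lambda$ has expected indemnity $r$. By convexity of $\ell$ and (4.9),
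$$\mathbb E^{F_\lambda}\big[\ell\big(X\wedge(C+d_\lambda)-C\big)\big]\le0.$$
Hence $\underline v(\mathcal S)\le C+cr$.

On the other hand, $r/p_0\ne r/p_1$. By the claim, $\max_iJ(I,F_i)>C+cr$ for every $I$. This maximum is a continuous function of finitely many values of $I$, and these range over a compact set. Therefore, $\overline v(\mathcal S)>C+cr$.

**Failure of (iii).** Now let $F_i=F(d_i,p_0,p_0)$, with largest atoms $\bar x_i=C+d_i+1$. These again have the same mean. Let $\mathcal S$ be the set of their mixtures.

The layer $I(x)=\min\{(x-C-d_0)_+,1\}$ vanishes at the points $C+y_j$ and pays $1$ at $\bar x_0$ and $\bar x_1$. Under every mixture, it satisfies $\mathbb E[I(X)]=p_0$ and $\mathbb E[\ell(X-I(X)-C)]=0$. It thus guarantees $C+cp_0$.

By the claim, this is the optimal value, and every optimal contract satisfies $I(\bar x_0)=I(\bar x_1)=1$. Since $I(0)=0$ and $0<\bar x_0<\bar x_1$, no optimal contract is convex.

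Finally, suppose only that $\ell\notin\mathcal L_0$. Use the second part of Lemma 4 and omit the second coordinate in (4.9). That coordinate served only to equalize the means, so both constructions go through for sets without a common mean. This completes the proof of Theorem 4. □

## 5. Numerical examples

### 5.1. Known mean and variance

Let $\mathcal S$ be the set of distributions in $\mathcal M(\mu)$ with variance $\sigma^2>0$. By Scarf (1958) and Jagannathan (1977),
$$\pi(t)=\begin{cases}\mu-t\mu^2/(\mu^2+\sigma^2),&0\le t\le(\mu^2+\sigma^2)/(2\mu),\\[2pt] \tfrac12\big(\sqrt{\sigma^2+(t-\mu)^2}-(t-\mu)\big),&\text{otherwise.}\end{cases}$$
If $\theta<\beta/2$ and $p^*<\mu^2/(\mu^2+\sigma^2)$, then Theorem 1 gives
$$d^*=\mu+\frac{\sigma(1-2p^*)}{2\sqrt{p^*(1-p^*)}},\qquad k^*=\frac{\beta-2\theta}{\beta-\theta},\qquad \overline v=\mu+\sigma\sqrt{\frac{\theta(\beta-\theta)}{1+\beta}}.$$

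**Table 1.** Optimal change-loss contracts for $\mu=15$ and $\sigma=5$.

| $\alpha$ | $\theta$ | $d^*$ | $k^*$ | $\overline v$ |
|---|---|---|---|---|
| 0.9 | 0.2 | 11.00 | 0.974 | 17.08 |
| 0.9 | 0.8 | 15.00 | 0.889 | 19.00 |
| 0.8 | 0.4 | 13.77 | 0.846 | 17.55 |
| 0.7 | 0.6 | 16.64 | 0.182 | 17.17 |

These values agree, to the digits reported, with the stop-loss values in Table 1 of Xie *et al.* (2023). The advantage of coinsurance is therefore not visible in these cases.

### 5.2. Known mean and mean absolute deviation

Let $\alpha=2/3$, $\theta=1/2$, $\mu=100$ and $\delta=10$. By Corollary 1, the only optimal contract is $\frac12(x-100)_+$, and its risk margin is $3.75$. By (4.5), every stop-loss contract has a risk margin of at least $4.93$, which is more than 31% higher.

### 5.3. Unknown mean

Let $\alpha=3/4$ and $\theta=1/2$, so that $p^*=1/2$. Let $F_0$ and $F_1$ assign the probabilities $(0,\,0.9,\,0.1)$ and $(0.3,\,0.55,\,0.15)$ to the points $0,1,3$. Their means are $1.2$ and $1$.

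For every mixture $F$, the function $h_F$, computed with the mean of $F$, has its only minimum at $t=1$, with value $1.3$. By Theorem 1 applied to $\{F\}$, an informed insurer always achieves $1.3$. By Lemma 3, achieving this value requires $I(3)=2$ under $F_0$ and $I(3)=4/3$ under $F_1$. Hence $\overline v>\underline v=1.3$ on the set of mixtures.

## 6. Concluding remarks

For an insurer that uses an expectile and knows its mean loss, the robust reinsurance problem on a convex uncertainty set reduces to a one-dimensional convex minimization. A change-loss contract then guarantees as much as the insurer could guarantee by learning the distribution first. For bounded losses, the convex shortfall risk measures with this property at every loading are exactly those generated by $\mathcal L$.

We have not determined the optimal contract for an expectile when the mean is uncertain. The corresponding characterization among all law-invariant convex risk measures is also left open.
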